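\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\proof}{\noindent\textbf{Proof}\ \ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The size of switched diagonal Lyapunov--Krasovskii functionals for positive systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-time positive switched systems with $N\ge2$ modes, dimension $n$, delay $l$ and sector nonlinearities are considered. The systems are assumed to remain stable when their matrices are multiplied by $\gamma>1$. We estimate how many distinct diagonal matrices a switched diagonal Lyapunov--Krasovskii functional needs in the worst case. The matrices may be selected by any function of the whole switching signal, but not of the state. If $\gamma\ge N$, a common functional exists. For fixed $N$ and $1<\gamma<N$, the logarithm of the required number has exact order $\log n\cdot\min\{l+1,\log n\}$ as $n\to\infty$, uniformly in $l$. If $l$ is also fixed, the number lies between $n^{(l+1)(\tau-1/2)-o(1)}$ and $n^{(l+1)\tau+o(1)}$, where $\tau=\log N/(2\log\gamma)$. For linear delay-free systems and quadratic forms that need not be diagonal, the exponent lies between $\tau/2-1$ and $\tau/2$. The lower bounds apply, in particular, to all path-complete graphs, including graphs designed for the given system.
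\end{abstract}

\section{Introduction}

Every stable positive linear time-invariant system has a diagonal quadratic Lyapunov function, and such functions tolerate sector nonlinearities and delays \cite{Kaz}. Under switching, a stable positive system need not have one. Aleksandrov and Mason \cite{AM}, building on \cite{AM14,Past}, gave linear inequalities that guarantee a common diagonal Lyapunov--Krasovskii (L--K) functional for a switched system with delay. Following \cite{Daaf}, they also let the weights depend on the active mode, and they obtained a weaker sufficient condition in this way. Their work raises three questions. How far are these conditions from being necessary? How much can be gained by switching the weights? What does the delay cost?

For linear systems without delay, there is a general method of reducing conservatism. One lets the Lyapunov function depend on a segment of the switching signal \cite{LD}, or on a node of a path-complete graph \cite{AJPR}. With $N$ modes in dimension $n$, a suitable graph with $N^{m-1}$ quadratic forms estimates the joint spectral radius within a factor $n^{1/(2m)}$ \cite{AJPR}. Copositive versions for positive systems are studied in \cite{DDJ}. Since these graphs are large, recent work builds them adaptively for the given system \cite{NJ}.

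Less is known about how many functions are necessary. Ahmadi and Jungers \cite{AJ} showed that the number of quadratic pieces cannot be bounded in terms of the dimension alone, using systems that approach the stability boundary. We know of no earlier lower bound that matches the known constructions at a fixed distance from the boundary, and of none that measures the effect of a delay. Both are obtained here.

\subsection{Contributions}

Fix $N\ge2$ and $\gamma>1$. Let $K$ be the worst-case number of diagonal matrices needed for positive systems of dimension $n$ that remain stable after multiplication by $\gamma$. The matrices are selected by the switching signal; precise definitions are in Section~\ref{sec:problem}.

\begin{itemize}
\item[(i)] There is a threshold at $\gamma=N$. For $\gamma\ge N$, the test of \cite{AM} always succeeds. For $\gamma<N$, $K$ grows at least as a positive power of $n$. So no rule with a bounded number of weights has a better dimension-free guarantee than that test, even if it sees the entire past and future of the switching signal.
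\item[(ii)] For $1<\gamma<N$, we find the order of $\log K$ as $n\to\infty$, uniformly in the delay. Polynomially many weights suffice when $l$ is bounded, whereas $K=n^{\Theta(\log n)}$ when $l\ge\log n$.
\item[(iii)] For fixed $l$ and $1<\gamma<N$, we find the exponent of $n$ in $K$ up to an additive $(l+1)/2$. As $\gamma\to1$ it is asymptotic to $(l+1)\log N/(2\log\gamma)$.
\item[(iv)] For linear delay-free systems and arbitrary quadratic forms, the exponent is asymptotic to $\log N/(4\log\gamma)$ as $\gamma\to1$. This gives the leading term for the best possible path-complete graph. To leading order in the exponent, requiring diagonal forms squares the number of forms.
\end{itemize}

The upper bounds adapt known tools: averaging \cite{BN}, John's ellipsoid applied to long products \cite{AS,AJPR}, and the quotient of a left and a right positive vector \cite{AM,Past,KR}. The main new step is in the lower bounds. We construct stable systems for which the weights of any functional must predict parts of the switching signal, and we then bound the information that $K$ weights can carry.

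\section{Notation and background}

We write $[N]=\{1,\ldots,N\}$. Inequalities, absolute values and quotients of vectors are taken componentwise, and $v\gg0$ means that all components are positive. The symbols $\preceq$ and $\prec$ refer to the order of quadratic forms. The Euclidean norm is $\|\cdot\|$, and $\|x\|_D=(x^TDx)^{1/2}$. A norm is \emph{absolute} if it depends only on $|x|$; such a norm is monotone in $|x|$. For matrices $C_1,\ldots,C_N$ and a word $w\in[N]^m$, put $C_w=C_{w_m}\cdots C_{w_1}$. The joint spectral radius is $\lim_m\max_{w\in[N]^m}\|C_w\|^{1/m}$.

The following facts are standard \cite{Jun,AS}.

\begin{proposition}\label{prop:facts}
\begin{itemize}
\item[(i)] The system $x(k+1)=C_{\sigma(k)}x(k)$ is asymptotically stable for every switching signal if and only if the joint spectral radius is less than $1$.
\item[(ii)] If the joint spectral radius is less than $c$, then all $C_s$ have operator norm less than $c$ with respect to some vector norm. If the $C_s$ are nonnegative, this norm can be chosen absolute.
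\item[(iii)] For every norm $\|\cdot\|_*$ on $\mathbb R^n$ there is $D\succ0$ with $\|x\|_*\le\|x\|_D\le\sqrt n\,\|x\|_*$. If the norm is absolute, $D$ can be chosen diagonal.
\end{itemize}
\end{proposition}

Part (iii) is John's theorem. Its last assertion holds because the John ellipsoid is unique, and hence invariant under sign changes.

Let $C$ be a nonnegative matrix, let $\theta,\theta',d\gg0$, and suppose that $C\theta\le\theta'$. The Cauchy--Schwarz inequality, applied to each row, gives the Schur test
\begin{equation}\label{eq:schur}
\sum_i\frac{d_i}{\theta'_i}(Cy)_i^2\le\sum_j\frac{(C^Td)_j}{\theta_j}\,y_j^2 .
\end{equation}

We also use two properties of the conditional Shannon entropy $\Ent(\cdot\mid\cdot)$ \cite{CT}. Let $Y$ take at most $K$ values. If $\varphi_Y$ is a probability distribution determined by $Y$, then
\begin{equation}\label{eq:gibbs}
\Ent(U\mid Y)\le\mathbb E\,[-\log\varphi_Y(U)].
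\end{equation}
If $U_1,\ldots,U_R$ are independent, then
\begin{equation}\label{eq:info}
\sum_i\Ent(U_i\mid Y)\ge\sum_i\Ent(U_i)-\log K .
\end{equation}

\section{Statement of the problem}\label{sec:problem}

The system under study is
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}f(x(k))+B_{\sigma(k)}f(x(k-l)).
\end{equation}
The matrices $A_s,B_s\in\mathbb R^{n\times n}$, $s\in[N]$, are nonnegative, the delay $l\ge0$ is an integer, and $\sigma$ is an arbitrary sequence in $[N]$. When convenient, $\sigma$ is extended arbitrarily to negative times. The map $f$ acts componentwise through continuous functions $f_i$ with $0<\xi f_i(\xi)\le\xi^2$ for $\xi\ne0$. Throughout, $L=l+1$.

The linear system obtained by taking $f(x)=x$ dominates all the others. So \eqref{eq:sys} is stable for all such $f$ exactly when it is stable for the identity.

\begin{definition}
System \eqref{eq:sys} has \emph{margin} $\gamma$ if the linear system with matrices $\gamma A_s,\gamma B_s$ and the same delay is asymptotically stable for every switching signal.
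\end{definition}

We consider functionals
\begin{equation}\label{eq:V}
V(k)=x^T(k)P(k)x(k)+\sum_{j=1}^l f^T(x(k-j))\,Q_j(k)\,f(x(k-j)).
\end{equation}

\begin{definition}\label{def:K}
System \eqref{eq:sys} has a \emph{diagonal functional with $K$ weights} if there are a set $\mathcal D$ of at most $K$ positive definite diagonal matrices and a number $\beta>0$ with the following property. For every $\sigma$ one can choose $P(k),Q_j(k)\in\mathcal D$, $k\ge0$, so that
$$V(k+1)-V(k)\le-\beta\|f(x(k))\|^2$$
for all $k\ge0$, all $f$ and all values of $x(k),\ldots,x(k-l)$.

We denote by $K(n,N,l,\gamma)$ the least $K$ such that every system \eqref{eq:sys} with these parameters and margin $\gamma$ has a diagonal functional with $K$ weights.
\end{definition}

Such a functional makes $\sum_k\|f(x(k))\|^2$ finite and proves asymptotic stability. Both $\mathcal D$ and the selection rule may be designed for the given system. The definition covers the common and mode-dependent functionals of \cite{AM}, and weights that depend on windows of $\sigma$. It also covers weights attached to the nodes of a path-complete graph whose edges are labelled by modes, since every switching signal labels an infinite path in such a graph.

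The test for a common functional in \cite{AM} is as follows.

\begin{theorem}[\cite{AM}]\label{thm:AM}
Let $l\ge1$. Suppose that $\theta,d\gg0$ and $\lambda,\mu>0$ satisfy $\lambda\mu<1$ and
\begin{equation}\label{eq:AM}
(A_s+B_s)\theta\le\lambda\theta,\qquad(A_s+B_r)^Td\le\mu d,\qquad s,r\in[N].
\end{equation}
Then \eqref{eq:sys} has a diagonal functional whose matrices $P,Q_1,\ldots,Q_l$ are constant.
\end{theorem}

To state our main result, put
$$\kappa=\frac{\log\gamma}{\log N},\qquad\tau=\frac1{2\kappa},\qquad T=\frac{\log n}{\log\gamma}.$$

\begin{theorem}\label{thm:main}
Fix $N\ge2$ and $\gamma>1$, and write $K=K(n,N,l,\gamma)$.
\begin{itemize}
\item[(i)] If $\gamma\ge N$, every system with margin $\gamma$ satisfies \eqref{eq:AM} with $\lambda\mu<1$, and $K\le2$.
\item[(ii)] If $\gamma<N$, there is $n_0(N,\gamma)$ such that, for all $n\ge n_0$ and all $l\ge0$,
$$\frac{(1-\kappa)^2}{1200}\le\frac{\log K}{T\min\{T,\,l+1\}\log N}\le19 .$$
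\item[(iii)] If $\gamma<N$ and $l\ge0$ is fixed, then
$$(l+1)\Big(\tau-\frac12\Big)\le\liminf_{n\to\infty}\frac{\log K}{\log n}\le\limsup_{n\to\infty}\frac{\log K}{\log n}\le(l+1)\tau .$$
\end{itemize}
\end{theorem}

Note that $\tau>1/2$ exactly when $\gamma<N$. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.

\section{Construction of diagonal L--K functionals}\label{sec:upper}

We begin with a time-varying form of the construction in \cite{AM}.

\begin{lemma}\label{lem:quot}
Let $\lambda,\mu>0$ and $\delta=(1-\lambda\mu)/2>0$. For a given $\sigma$, suppose that $\theta(k),d(k)\gg0$ satisfy
\begin{align}
A_{\sigma(k)}\theta(k)+B_{\sigma(k)}\theta(k-l)&\le\lambda\theta(k+1),\label{eq:theta}\\
A_{\sigma(k)}^Td(k+1)+B_{\sigma(k+l)}^Td(k+L)&\le\mu d(k)\label{eq:d}
\end{align}
for all $k$. Put
$$P(k)=\diag\frac{d(k)}{\theta(k)},\qquad Q(k)=\diag\frac{\lambda B_{\sigma(k+l)}^Td(k+L)+\delta d(k)}{\theta(k)},$$
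and $Q_j(k)=Q(k-j)$. Then $V(k+1)-V(k)\le-\delta\|f(x(k))\|_{P(k)}^2$.
\end{lemma}

\proof Write $y(k)=f(x(k))$. Apply \eqref{eq:schur} to the matrix $(A_{\sigma(k)}\ \ B_{\sigma(k)})$, using \eqref{eq:theta}. This gives
$$\|x(k+1)\|_{P(k+1)}^2\le\lambda\sum_j\frac{(A_{\sigma(k)}^Td(k+1))_j}{\theta_j(k)}\,y_j(k)^2+\|y(k-l)\|_{Q(k-l)}^2 .$$
The sum in \eqref{eq:V} changes by $\|y(k)\|_{Q(k)}^2-\|y(k-l)\|_{Q(k-l)}^2$, and $\|x(k)\|_{P(k)}\ge\|y(k)\|_{P(k)}$. By \eqref{eq:d}, the difference of $V$ is therefore at most $(\lambda\mu+\delta-1)\|y(k)\|_{P(k)}^2$. \qed

\subsection{A common functional}

Part (i) of Theorem~\ref{thm:main} is the averaging bound of Blondel and Nesterov \cite{BN}, applied to a system with delay.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(i)}\ \ Put $\bar A=\sum_sA_s$ and $\bar B=\sum_sB_s$. Run the linear system with matrices $NA_s,NB_s$ under independent, uniformly distributed modes. By Proposition~\ref{prop:facts}(i), its solutions tend to zero uniformly in $\sigma$. Their means solve
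$$x(k+1)=\bar Ax(k)+\bar Bx(k-l).$$
Hence $\bar A+\bar B$ has spectral radius less than $1$. Otherwise, a Perron vector used as a constant initial history would give a solution that stays above that vector.

There are therefore $\theta,d\gg0$ and $0<\lambda<1$ with $(\bar A+\bar B)\theta\le\lambda\theta$ and $(\bar A+\bar B)^Td\le\lambda d$. These imply \eqref{eq:AM}. Finally, Lemma~\ref{lem:quot} for the single pair $(\bar A,\bar B)$ gives constant weights $P,Q$. They also serve for \eqref{eq:sys}, because $|x(k+1)|\le\bar A|f(x(k))|+\bar B|f(x(k-l))|$. \qed

\subsection{A switched functional for an arbitrary delay}

The next construction uses a set of switching times whose size stays bounded as $l\to\infty$. The expansion over paths in its proof is familiar from the theory of nonautonomous difference equations \cite{CMS}.

\begin{proposition}\label{prop:window}
If $t\ge1$ is an integer with $n(t+1)<\gamma^t$, then
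$$K(n,N,l,\gamma)\le2N^{2(t+1)\min\{t+1,L\}}.$$
\end{proposition}

\proof Let the system have margin $\gamma$. For a given $\sigma$, define an operator $\mathcal T$ on two-sided sequences of vectors by
$$(\mathcal Ty)(k+1)=A_{\sigma(k)}y(k)+B_{\sigma(k)}y(k-l).$$
The $(k',k)$ block of $\mathcal T^t$ depends only on $\sigma(k),\ldots,\sigma(k'-1)$. It vanishes unless $k'-k=t+il$ with $0\le i\le t$. Let $\mathcal G$ be the set of all these blocks, for all $\sigma$.

Take $G_1,\ldots,G_j\in\mathcal G$ and concatenate the switching words that produce them. By nonnegativity, $G_j\cdots G_1$ is bounded entrywise by a block of $\mathcal T^{jt}$ for the resulting signal. The impulse response of the system multiplied by $\gamma$ is $\sum_{i\ge0}\gamma^i\mathcal T^i$, and its blocks are bounded uniformly in $\sigma$. Hence
$$\|x\|_*=\sup_{j\ge0}\ \sup_{G_1,\ldots,G_j\in\mathcal G}\gamma^{jt}\,\big\|G_j\cdots G_1|x|\,\big\|$$
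is an absolute norm, and every $G\in\mathcal G$ has norm at most $\gamma^{-t}$ in it.

Let $d^0_i$ be the norm of the $i$th coordinate vector, and put $\theta^0_i=1/d^0_i$. Monotonicity gives $d^0_iG_{ij}\le\gamma^{-t}d^0_j$. Thus $G\theta^0\le n\gamma^{-t}\theta^0$ and $G^Td^0\le n\gamma^{-t}d^0$.

Regard $\theta^0,d^0$ as constant sequences, and define $\lambda\in(0,1)$ by $\lambda^t=n(t+1)\gamma^{-t}$. Then $\mathcal T^t\theta^0\le\lambda^t\theta^0$ and $(\mathcal T^T)^td^0\le\lambda^td^0$. It follows that
$$\theta=\sum_{j=0}^{t-1}\lambda^{-j}\mathcal T^j\theta^0,\qquad d=\sum_{j=0}^{t-1}\lambda^{-j}(\mathcal T^T)^jd^0$$
satisfy $\mathcal T\theta\le\lambda\theta$ and $\mathcal T^Td\le\lambda d$. These are \eqref{eq:theta} and \eqref{eq:d} with $\mu=\lambda$.

Let $E=\{i+jL: i,j\ge0,\ i+j\le t\}$. The weights $P(k)$ and $Q(k)$ of Lemma~\ref{lem:quot} are fixed functions of the modes $\sigma(k-1\pm e)$, $e\in E$. So each takes at most $N^{2|E|}$ values. Finally, $|E|\le\min\{(t+1)^2,\,Lt+1\}$. \qed

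For large $n$ we may take $t=\lceil2T\rceil$, and then $t+1\le3T$. This proves the upper bound in Theorem~\ref{thm:main}(ii).

\subsection{A switched functional for a fixed delay}

The upper bound in Theorem~\ref{thm:main}(iii) follows from the next statement.

\begin{proposition}\label{prop:block}
Let $nL\ge2$ and $m=\lceil L\log(nL)/(2\log\gamma)\rceil$. Then $K(n,N,l,\gamma)\le LmN^m$.
\end{proposition}

\proof Let $\hat A_s$ be the nonnegative $nL\times nL$ matrices that act on $(x(k),\ldots,x(k-l))$ in the linear system. Put $c=\gamma^{1/L}$. The sequence $c^kx(k)$ solves the linear system with matrices $cA_s\le\gamma A_s$ and $\gamma B_s$. So the joint spectral radius of the $\hat A_s$ is less than $1/c$.

By Proposition~\ref{prop:facts}(ii), there are $\varepsilon>0$ and entrywise positive matrices $C_s\ge(1+\varepsilon)\hat A_s$ whose norms are at most $1/c$ in some absolute norm. Proposition~\ref{prop:facts}(iii) gives a diagonal $D\succ0$ such that $\|C_w\|_D\le\sqrt{nL}\,c^{-m}\le1$ for all $w\in[N]^m$.

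Fix $w$. Let $\theta^0\gg0$ be the Perron vector of $D^{-1}C_w^TDC_w$; its eigenvalue is at most $1$. Define
$$\theta^j=C_{w_j}\theta^{j-1},\qquad d^m=D\theta^m,\qquad d^{j-1}=C_{w_j}^Td^j,\qquad D_j=\diag\frac{d^j}{\theta^j}.$$
Then $D_m=D$ and $D_0\preceq D$. By \eqref{eq:schur},
$$(1+\varepsilon)^2\hat A_{w_j}^TD_j\hat A_{w_j}\preceq D_{j-1},\qquad j=1,\ldots,m.$$
This remains true if $D_0$ is replaced by $D$.

Cut $\sigma$ into words of length $m$ and use the corresponding matrices $D_j$ in succession. We obtain diagonal matrices $\hat P(k)$, with at most $mN^m$ possible values. Take their $L$ diagonal blocks as $P(k),Q_1(k),\ldots,Q_l(k)$. With $\hat y=(f(x(k)),\ldots,f(x(k-l)))$, we have
$$V(k+1)=\|\hat A_{\sigma(k)}\hat y\|_{\hat P(k+1)}^2\le(1+\varepsilon)^{-2}\|\hat y\|_{\hat P(k)}^2,\qquad V(k)\ge\|\hat y\|_{\hat P(k)}^2 .$$
The required decrease follows. \qed

\section{Systems that require many weights}\label{sec:lower}

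The systems of this section are built from blocks of the following kind. A block first spreads its state over all possible values of some function of the coming modes. It computes this function as the modes arrive, and then keeps only the correct value. No growth results, because exactly one value survives. A diagonal functional, however, pays for the incorrect values unless its weights already favour the correct one. The same effect occurs backwards in time.

\subsection{The test systems}

Fix integers $p,b\ge1$ and $1\le r\le L$. A \emph{short step} takes one unit of time and will be carried out by $A_s$. A \emph{long step} takes $L$ units and will be carried out by $B_s$. In both cases, a step that ends at time $k'$ uses the mode $\sigma(k'-1)$.

Each $z\in\{0,\ldots,r-1\}^p$ defines a \emph{route} of $p$ segments. Segment $a$ consists of $z_a$ short steps, then $b$ long steps, then $r-1-z_a$ short steps. All routes have the same number of steps $m$ and the same duration $\Lambda$:
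$$m=p(b+r-1),\qquad\Lambda=p(r-1+bL).$$
For a starting time $k$, define the array
$$X^k(a,i,j)=\sigma\big(k+(a-1)(r-1+bL)+i+jL-1\big),$$
where $1\le a\le p$, $0\le i<r$ and $1\le j\le b$. Since $r\le L$, its entries correspond to distinct times in $[k,k+\Lambda)$. For any array $X$ of this shape, let $X_z\in[N]^{pb}$ be the word formed by the entries $X(a,z_a,j)$, in lexicographic order. The long steps of route $z$, started at time $k$, use the modes listed in $X^k_z$.

Let $\Gamma$ be an abelian group of order $M$. A \emph{check} is a pair $(z,c)$, where $z$ is a route and $c:[N]^{pb}\to\Gamma$ has the additive form $c(w)=\sum_\nu c_\nu(w_\nu)$.

\begin{lemma}\label{lem:predict}
Let $\mathcal C$ be a nonempty finite list of checks, and let $n\ge|\mathcal C|(m+1)M^2$. There are jointly distributed random variables $X,Y$ such that $X$ is a uniformly distributed array, $Y$ takes at most $K(n,N,l,\gamma)$ values, and
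\begin{equation}\label{eq:predict}
\frac1{|\mathcal C|}\sum_{(z,c)\in\mathcal C}\Ent\big(c(X_z)\mid Y\big)\le(m+2)\log\gamma .
\end{equation}
\end{lemma}

\proof Choose $\gamma_1>\gamma$ with $(m+1)\log\gamma_1<(m+2)\log\gamma$.

\emph{The system.} To a check $(z,c)$ we assign a block with layers $0,\ldots,m$. Each layer is a copy of $\mathbb R^{\Gamma\times\Gamma}$, with coordinate vectors $e_{(g,h)}$. Put
$$u=\sum_he_{(0,h)},\qquad v=\sum_ge_{(g,0)}.$$
The $j$th step of the route maps layer $j-1$ to layer $j$, as follows.
\begin{itemize}
\item A short step is the identity. It is placed in every $A_s$.
\item In mode $s$, the $\nu$th long step is the permutation
$$(g,h)\mapsto(g+c_\nu(s),\,h+c_\nu(s)).$$
It is placed in $B_s$.
\end{itemize}
One more short step, with matrix $uv^T$, maps layer $m$ to layer $0$. All other entries are zero. Take the direct sum of these blocks, pad it with zeros to dimension $n$, and divide all matrices by $\gamma_1$.

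Every layer is fed by exactly one layer, with exactly one lag. So its value at time $k$ is obtained from an initial value by a product of at least $k/L$ consecutive step matrices. For any translation $\Pi$ of $\Gamma\times\Gamma$ we have $v^T\Pi u=1$. Before division by $\gamma_1$, each such product is therefore a permutation matrix or has the form $\Pi uv^T\Pi'$. These products are bounded, so the system has margin $\gamma$.

\emph{Inequalities for the weights.} Take a diagonal functional with $K(n,N,l,\gamma)$ weights, and let $f$ be the identity. Fix a check. For $P\in\mathcal D$, write $P_j$ for the part of $P$ on layer $j$ of this check, and $P_j(g,h)$ for its diagonal entries.

Suppose that a step with matrix $C/\gamma_1$ leads from layer $j$ at time $k$ to layer $j'$ at time $k'$. Start the system at time $k$, with $x(k)$ supported on layer $j$ and all earlier values zero. From $V(k')\le V(k)$ we obtain
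\begin{equation}\label{eq:step}
C^TP(k')_{j'}\,C\preceq\gamma_1^2P(k)_j .
\end{equation}
Let $g=c(X^k_z)$. The route started at time $k$ carries the coordinate $(0,-g)$ to $(g,0)$. Applying \eqref{eq:step} to each of its steps gives
\begin{equation}\label{eq:route}
P(k+\Lambda)_m(g,0)\le\gamma_1^{2m}P(k)_0(0,-g).
\end{equation}
Put $\alpha(P)=u^TP_0u$ and $\alpha'(P)=v^TP_m^{-1}v$. For the closing step, \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:close}
\alpha(P(k+\Lambda+1))\,\alpha'(P(k+\Lambda))\le\gamma_1^2 .
\end{equation}
Each $P\in\mathcal D$ determines two probability distributions on $\Gamma$:
$$\varphi_P(h)=\frac{P_0(0,-h)}{\alpha(P)},\qquad\psi_P(h)=\frac1{\alpha'(P)P_m(h,0)}.$$
By \eqref{eq:route} and \eqref{eq:close},
\begin{equation}\label{eq:tele}
-\log\varphi_{P(k)}(g)-\log\psi_{P(k+\Lambda)}(g)\le2(m+1)\log\gamma_1+\log\frac{\alpha(P(k))}{\alpha(P(k+\Lambda+1))}.
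\end{equation}

\emph{Averaging.} Let $k^*$ be large. Let $\sigma(0),\ldots,\sigma(k^*+\Lambda)$ be independent and uniform, and let $\sigma(k)=1$ afterwards. Fix one admissible sequence of weights for each of these finitely many signals.

Take expectations in \eqref{eq:tele}, and average over $0\le k<k^*$ and over the checks. The last term telescopes, and it contributes $O(1/k^*)$ because $\mathcal D$ is finite. By \eqref{eq:gibbs}, the average of
$$\Ent\big(c(X^k_z)\mid P(k)\big)+\Ent\big(c(X^k_z)\mid P(k+\Lambda)\big)$$
is at most $2(m+2)\log\gamma$ when $k^*$ is large enough. So \eqref{eq:predict} holds for some $k$, with $X=X^k$ and with $Y$ equal to $P(k)$ or to $P(k+\Lambda)$. \qed

\begin{remark}
The proof uses only that $V$ is nonincreasing for the linear system, and it counts only the values of $P(k)$. The lower bounds below therefore remain valid if the $Q_j(k)$ are arbitrary positive semidefinite matrices, with no limit on their number.
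\end{remark}

\subsection{A lower bound for an arbitrary delay}

Here the checks read disjoint parts of the switching signal. The delay allows many routes to run side by side without meeting.

\medskip
\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:main}(ii)}\ \ Put
$$t=\Big\lceil\frac{\kappa T}3\Big\rceil,\qquad J=\max\Big\{1,\Big\lfloor\frac1{2\kappa}\Big\rfloor\Big\},\qquad r=\min\Big\{L,\Big\lfloor\frac{(1-\kappa)T}{24}\Big\rfloor\Big\}.$$
Then $J\ge1/(4\kappa)$ and $1-\kappa J\ge(1-\kappa)/2$. For large $n$, we also have $r\ge\frac{1-\kappa}{25}\min\{T,L\}$; in particular $r\ge1$.

Take $p=1$, $b=Jt$ and $\Gamma=\mathbb Z_N^t$. Divide a word of length $b$ into $J$ groups of $t$ letters. The map that returns a specified group is additive. Combining these $J$ maps with the $r$ routes gives $rJ$ checks, which read disjoint sets of entries of $X$.

Since $N^{\kappa T}=n$, the dimension needed in Lemma~\ref{lem:predict} is
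$$rJ(m+1)N^{2t}=O(n^{2/3}\log^2n),$$
with a constant that does not depend on $l$. So the lemma applies for $n\ge n_0(N,\gamma)$. Together with \eqref{eq:info}, it gives
$$\log K\ge rJ\big(t-\kappa(m+2)\big)\log N .$$
Now $m+2\le Jt+2r$ and $2\kappa r\le(1-\kappa)t/4$. Hence $t-\kappa(m+2)\ge(1-\kappa)t/4$, and
$$\log K\ge\frac{(1-\kappa)rT}{48}\log N\ge\frac{(1-\kappa)^2}{1200}\,T\min\{T,L\}\log N .$$ \qed

\subsection{The exponent for a fixed delay}

The preceding checks lose a constant factor, since knowing some of the letters helps to predict them. We now use checks that cannot be predicted without knowing almost all letters of the route. They come from folded Reed--Solomon codes \cite{GR}. The first step in the proof of Lemma~\ref{lem:extract} is the list-recovery argument of \cite{GR,GUV}, which we include for completeness.

Let $q>N$ be prime, and let $\zeta$ generate $\mathbb F_q^\times$. Take $\Gamma=\mathbb F_q^e$, so that $M=q^e$. For $w\in[N]^{pb}$ and $\xi\in\mathbb F_q$, put
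$$F_w(Z)=\sum_{\nu=1}^{pb}w_\nu Z^{\nu-1},\qquad c^\xi(w)=\big(F_w(\xi),F_w(\zeta\xi),\ldots,F_w(\zeta^{e-1}\xi)\big).$$
Each $c^\xi$ is additive. In this subsection $r=L$.

\begin{lemma}\label{lem:extract}
Fix $N$, $L$, $\eta\in(0,1/6)$, and integers $p\ge1$ and $e>1/\eta$. Let $q\to\infty$ with $b=O(\log q)$. Suppose that $X$ is a uniformly distributed array, that $Y$ takes at most $K$ values, and that the average of $\Ent(c^\xi(X_z)\mid Y)$ over all $z$ and $\xi$ is at most $(1-3\eta)\log M$. Then
$$\log K\ge Lpb\Big(1-\frac2{\sqrt{p\eta}}\Big)\log N-L\log M-O(1).$$
\end{lemma}

\proof \emph{Step 1.} Let $S\subset\Gamma$ have at most $qM^{1-2\eta}$ elements. We claim that, for large $q$, at most $M$ words $w$ satisfy $c^\xi(w)\in S$ for at least $\eta q/4$ values of $\xi$.

Put $h=\lceil q^{1-\eta}\rceil$. Since $q<M^\eta$, we have $|S|<h^e$. So some nonzero polynomial $R$ over $\mathbb F_q$, in $e$ variables and of degree less than $h$ in each, vanishes on $S$. For a word $w$ as in the claim, the polynomial
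$$R\big(F_w(Z),F_w(\zeta Z),\ldots,F_w(\zeta^{e-1}Z)\big)$$
has at least $\eta q/4$ roots. Its degree is less than $ehpb=o(q)$, so it is zero.

Choose $\omega$ in the algebraic closure of $\mathbb F_q$ with $\omega^{q-1}=\zeta$. Then $\omega^{q^i}=\zeta^i\omega$. Consequently $\omega$ has degree $q-1$ over $\mathbb F_q$, and $F_w(\zeta^i\omega)=F_w(\omega)^{q^i}$. Thus $F_w(\omega)$ is a root of $R(Z,Z^q,\ldots,Z^{q^{e-1}})$. Since $h\le q$, this polynomial is nonzero and has degree less than $M$. The map $w\mapsto F_w(\omega)$ is injective, because $pb\le q-1$. The claim follows.

\emph{Step 2.} For a value $y$ of $Y$ and a route $z$, let $S_{y,z}$ consist of those $g\in\Gamma$ for which
$$\Pr\big(c^\xi(X_z)=g\mid Y=y\big)\ge M^{-(1-2\eta)}\quad\text{for some }\xi .$$
Then $|S_{y,z}|\le qM^{1-2\eta}$. Let $W_{y,z}$ be the corresponding set of at most $M$ words from Step 1.

Choose $z$ and $\xi$ uniformly and independently of $(X,Y)$. The entropy hypothesis and Markov's inequality give
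$$\Pr\big(c^\xi(X_z)\in S_{Y,z}\big)\ge1-\frac{1-3\eta}{1-2\eta}\ge\eta .$$
Hence, with probability at least $\eta/2$ over $(X,Y)$, this event holds for a fraction at least $\eta/2$ of the pairs $(z,\xi)$. For such $(X,Y)$, the set
$$\mathcal Z=\{z:X_z\in W_{Y,z}\}$$
contains a fraction at least $\eta/4$ of all routes.

\emph{Step 3.} We show that $L$ routes in $\mathcal Z$ cover almost all of the array. Let $\Delta(z)$ be the Hamming distance from $z$ to $\mathcal Z$. Changing one coordinate changes $\Delta$ by at most $1$. By the Efron--Stein inequality \cite{BLM}, its variance for uniform $z$ is at most $p$. Since $\Delta=0$ with probability at least $\eta/4$, its mean is at most $2\sqrt{p/\eta}$.

Hence there is a $z$ whose $L$ shifts $z+(i,\ldots,i)$, taken modulo $L$, have total distance at most $2L\sqrt{p/\eta}$ from $\mathcal Z$. These shifts pass through each pair $(a,i)$ exactly once. Replace each shift by a nearest member of $\mathcal Z$. The resulting $L$ routes miss at most $2L\sqrt{p/\eta}$ pairs $(a,i)$, and each pair accounts for $b$ entries.

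The array $X$ is determined by $Y$, these $L$ routes, one word of $W_{Y,z}$ for each of them, and the missed entries. Counting the arrays that occur in the event of Step 2, we obtain
$$\frac\eta2\,N^{Lpb}\le K\cdot L^{pL}\cdot M^L\cdot N^{2Lb\sqrt{p/\eta}}.$$
Taking logarithms finishes the proof. \qed

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:main}(iii)}\ \ Fix $\eta,p,e$ as in Lemma~\ref{lem:extract}. By Bertrand's postulate, for large $n$ there is a prime $q$ with $\frac12n^{1/(2e+2)}\le q\le n^{1/(2e+2)}$. Let $b$ be the largest integer for which $(m+2)\log\gamma\le(1-3\eta)\log M$. Then
$$\log M=\frac e{2e+2}\log n-O(1),\qquad pb\log N=2\tau(1-3\eta)\log M-O(1).$$
Use all $L^pq$ checks $(z,c^\xi)$. They need dimension $L^pq(m+1)M^2$, which is at most $q^{2e+2}\le n$ for large $n$. Lemmas~\ref{lem:predict} and~\ref{lem:extract} give
$$\liminf_{n\to\infty}\frac{\log K}{\log n}\ge\frac{Le}{2e+2}\Big(2\tau(1-3\eta)\Big(1-\frac2{\sqrt{p\eta}}\Big)-1\Big).$$
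Let $p,e\to\infty$ and then $\eta\to0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Some applications of the method}

\subsection{Digital filters}

The filter model treated in \cite{AM} is
$$x(k+1)=f\big(A_{\sigma(k)}x(k)+B_{\sigma(k)}x(k-l)\big).$$
For this model one replaces $f(x)$ by $x$ in \eqref{eq:V} and in the decrease condition. When $f$ is the identity, the system and the functional coincide with those above. Since $P(k+1)$ is diagonal, any other $f$ can only lower $V(k+1)$. So Theorem~\ref{thm:main} holds unchanged for filters with nonnegative matrices.

\subsection{Quadratic forms that need not be diagonal}

Consider the linear delay-free system $x(k+1)=A_{\sigma(k)}x(k)$ with nonnegative matrices. Let $\widetilde K(n,N,\gamma)$ be the least integer with the following property. Every such system with margin $\gamma$ has a set of at most $\widetilde K$ positive definite matrices from which, for every $\sigma$, one can choose $P(k)$ satisfying
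$$A_{\sigma(k)}^TP(k+1)A_{\sigma(k)}\prec P(k),\qquad k\ge0.$$
Equivalently, $\widetilde K$ is the worst-case number of nodes of a path-complete quadratic Lyapunov function, with edges labelled by modes, when the graph is chosen optimally for each system.

\begin{theorem}\label{thm:quad}
For fixed $N\ge2$ and $\gamma>1$,
$$\frac\tau2-1\le\liminf_{n\to\infty}\frac{\log\widetilde K}{\log n}\le\limsup_{n\to\infty}\frac{\log\widetilde K}{\log n}\le\frac\tau2 .$$
\end{theorem}

\proof \emph{Upper bound.} Let $m=\lceil T/2\rceil$ and $h=\lfloor m/2\rfloor$. By Proposition~\ref{prop:facts}, there is $D\succ0$ with $\|A_w\|_D<1$ for all $w\in[N]^m$. For such a word and a small $\varepsilon>0$, put $P_0=P_m=D$ and
\begin{align*}
P_j^{-1}&=A_{w_j}P_{j-1}^{-1}A_{w_j}^T+\varepsilon I,&&1\le j\le h,\\
P_{j-1}&=A_{w_j}^TP_jA_{w_j}+\varepsilon I,&&h+2\le j\le m.
\end{align*}
Then $A_{w_j}^TP_jA_{w_j}\prec P_{j-1}$ for $j\ne h+1$. The same holds for $j=h+1$ when $\varepsilon$ is small, since the spectral radius of $A_{w_{h+1}}^TP_{h+1}A_{w_{h+1}}P_h^{-1}$ tends to $\|A_w\|_D^2$ as $\varepsilon\to0$. Each $P_j$ depends on at most $m/2$ letters of $w$. Cutting $\sigma$ into words of length $m$ gives $\widetilde K\le mN^{m/2}=n^{\tau/2+o(1)}$.

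\emph{Lower bound.} Fix $\eta,p,e$ as in Lemma~\ref{lem:extract}, with $L=1$. Choose a prime $q$ with $\frac12n^{1/(e+3)}\le q\le n^{1/(e+3)}$. Let $t=pb$ be the largest multiple of $p$ such that
$$(2t+2)\log\gamma\le\Big(\frac12-3\eta\Big)\log M .$$
Choose $\gamma_1>\gamma$ with $(2t+1)\log\gamma_1<(2t+2)\log\gamma$.

For each $\xi\in\mathbb F_q$, write $c^\xi(w)=\sum_\nu c_\nu(w_\nu)$. Form a block with layers $0,\ldots,2t$, each a copy of $\mathbb R^{\Gamma\times\mathbb F_q}$. In mode $s$, and for $1\le\nu\le t$, its steps are:
\begin{itemize}
\item from layer $\nu-1$ to layer $\nu$, the permutation $(h,\omega)\mapsto(h,\omega+\langle c_\nu(s),h\rangle)$;
\item from layer $t+\nu-1$ to layer $t+\nu$, the permutation $(h,\omega)\mapsto(h+c_\nu(s),\omega)$;
\item from layer $2t$ to layer $0$, the map that sends $e_{(0,\omega)}$ to $\sum_he_{(h,\omega)}$ and the other coordinate vectors to zero.
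\end{itemize}
A full circuit sends $\sum_he_{(h,\omega)}$ to a vector of the same form, so all products are bounded. The direct sum of the blocks, divided by $\gamma_1$, therefore has margin $\gamma$. Its dimension is $q^2(2t+1)M\le n$ for large $n$, and we pad it with zeros. Take a set of $\widetilde K$ forms for this system.

Put $\chi(\omega)=\exp(2\pi\mathrm i\,\omega/q)$ and $\chi_g(h)=\chi(\langle g,h\rangle)$. In each layer, identify $\mathbb C^\Gamma$ with the span of the vectors $\sum_\omega\overline{\chi(\omega)}e_{(h,\omega)}$, $h\in\Gamma$. These subspaces are mapped into one another. On them, the three kinds of step act as multiplication by $\chi_{c_\nu(s)}$, translation by $c_\nu(s)$, and $y\mapsto y(0)\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

Fix $\xi$. Let $P_j$ be the Hermitian form that $P$ induces on this subspace of layer $j$, and put $\alpha(P)=\mathbf 1^*P_0\mathbf 1$. Let $g$ and $g'$ be the values of $c^\xi$ on the words formed by $\sigma$ on $[k,k+t)$ and on $[k+t,k+2t)$. Write $R=P(k+t)_t$.

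The first $t$ steps send $\mathbf 1$ to $\chi_g$. The next $t+1$ steps send any $y$ to $y(-g')\mathbf 1$. The Lyapunov inequalities therefore give
\begin{equation}\label{eq:quad}
\chi_g^*R\chi_g\le\gamma_1^{2t}\alpha(P(k)),\qquad(R^{-1})_{-g',-g'}\le\frac{\gamma_1^{2t+2}}{\alpha(P(k+2t+1))}.
\end{equation}

For $j,h\in\Gamma$, set $\varphi_j=1/(\chi_j^*R\chi_j)$ and $\psi_h=1/(R^{-1})_{hh}$. Let $\Phi$ and $\Psi$ be their respective sums. We claim that
\begin{equation}\label{eq:unc}
\Phi\Psi\le M .
\end{equation}
This is a weighted form of the usual factorization-norm bound for Fourier matrices; compare \cite{LS}. The vectors $U_j=\varphi_jR^{1/2}\chi_j$ and $W_h=\psi_hR^{-1/2}e_h$ have squared lengths $\varphi_j$ and $\psi_h$. They satisfy $W_h^*U_j=\varphi_j\psi_h\chi_j(h)$. Since the matrix $(\chi_j(h))$ has norm $\sqrt M$,
$$\Phi\Psi=\sum_{j,h}\overline{\chi_j(h)}\,W_h^*U_j\le\sqrt{M\Phi\Psi},$$
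which proves \eqref{eq:unc}.

Combining \eqref{eq:quad} and \eqref{eq:unc}, we get
$$-\log\frac{\varphi_g}\Phi-\log\frac{\psi_{-g'}}\Psi\le\log M+(4t+2)\log\gamma_1+\log\frac{\alpha(P(k))}{\alpha(P(k+2t+1))}.$$
Both $\varphi/\Phi$ and $\psi/\Psi$ are probability distributions determined by $Y=P(k+t)$. Average over random signals, over $k$ and over $\xi$, exactly as in Lemma~\ref{lem:predict}. For some $k$, one of the two words, which we call $X$, satisfies
$$\frac1q\sum_\xi\Ent\big(c^\xi(X)\mid Y\big)\le\frac12\log M+(2t+2)\log\gamma\le(1-3\eta)\log M .$$
Lemma~\ref{lem:extract} now gives
$$\liminf_{n\to\infty}\frac{\log\widetilde K}{\log n}\ge\frac e{e+3}\Big(\tau\Big(\frac12-3\eta\Big)\Big(1-\frac2{\sqrt{p\eta}}\Big)-1\Big).$$
Let $p,e\to\infty$ and then $\eta\to0$. \qed

\section{Numerical example}

The mechanism of Section~\ref{sec:lower} is already visible for $N=2$ and $n=4$. Let $l\ge1$, $a>0$, $A_1=A_2=0$, and
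$$B_1=a\begin{pmatrix}1&0&1&0\\1&0&1&0\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad
B_2=a\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&1&0&1\\0&1&0&1\end{pmatrix}.$$
Index the coordinates by $(g,h)\in[2]^2$ in lexicographic order. Then $B_s=au_sv_s^T$, where $u_s=\sum_he_{(s,h)}$ and $v_s=\sum_ge_{(g,s)}$. Since $v_r^Tu_s=1$ for all $r,s$, the linear system is asymptotically stable under arbitrary switching exactly when $a<1$.

Conditions \eqref{eq:AM} hold with $\theta=d=\mathbf 1$ and $\lambda=\mu=2a$. So Theorem~\ref{thm:AM} applies for $a<1/2$.

A functional with $P(k)=P^{(\sigma(k))}$ does no better. Choose $\sigma(k)=\sigma(k+L)=1$ and $\sigma(k+l)=s$. The argument that gave \eqref{eq:step}, now with strict decrease, shows that $P=P^{(1)}$ satisfies
$$a^2(u_s^TPu_s)(v_s^TP^{-1}v_s)<1,\qquad s=1,2.$$
Multiply these two inequalities and apply the arithmetic--geometric mean inequality to the four sums. The result is $16a^4<1$, that is, $a<1/2$. With coordinates in $[N]^2$, the same computation gives $a<1/N$. Thus the factor $N$ in Theorem~\ref{thm:main}(i) is exact for the functionals of \cite{AM} already in dimension $N^2$.

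Now let the weights use two suitably placed modes. Take $\theta_{(g,h)}(k)=1$ if $g=\sigma(k-1)$, and $d_{(g,h)}(k)=1$ if $h=\sigma(k+l)$. Let all other entries equal $\varepsilon>0$. Then \eqref{eq:theta} and \eqref{eq:d} hold with $\lambda=\mu=a(1+\varepsilon)$. For every $a<1$ and small enough $\varepsilon$, Lemma~\ref{lem:quot} gives a functional with four values of $P$ and four values of $Q$.

\section{Conclusion}

We have estimated the worst-case size of switched diagonal L--K functionals for positive systems with a prescribed stability margin $\gamma$. A common functional suffices when $\gamma$ is at least the number of modes. For each smaller $\gamma>1$, the number of weights grows polynomially with the dimension when the delay is bounded, and as $n^{\Theta(\log n)}$ when $l\ge\log n$. For fixed delays, and for general quadratic forms without delay, the upper and lower exponents agree to leading order as $\gamma\to1$.

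We have not closed the additive gaps between the exponents in Theorems~\ref{thm:main}(iii) and~\ref{thm:quad}, nor found the best constant for long delays. The lower bounds concern weights selected by the switching signal. Whether state-dependent selection can do substantially better remains open.

\begin{thebibliography}{99}

\bibitem{Kaz} Kaszkurewicz E., Bhaya A.: `Matrix diagonal stability in systems and computation' (Birkh\"auser, Boston, 2000)

\bibitem{AM} Aleksandrov A., Mason O.: `Diagonal stability of a class of discrete-time positive switched systems with delay', arXiv:1709.10171, 2017

\bibitem{AM14} Aleksandrov A., Mason O.: `Diagonal Lyapunov--Krasovskii functionals for discrete-time positive systems with delay', \textit{Syst. Control Lett.}, 2014, \textbf{63}, pp.~63--67

\bibitem{Past} Pastravanu O.C., Matcovschi M.-H.: `Max-type copositive Lyapunov functions for switching positive linear systems', \textit{Automatica}, 2014, \textbf{50}, pp.~3323--3327

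\bibitem{Daaf} Daafouz J., Riedinger P., Iung C.: `Stability analysis and control synthesis for switched systems: a switched Lyapunov function approach', \textit{IEEE Trans. Autom. Control}, 2002, \textbf{47}, pp.~1883--1887

\bibitem{LD} Lee J.-W., Dullerud G.E.: `Uniform stabilization of discrete-time switched and Markovian jump linear systems', \textit{Automatica}, 2006, \textbf{42}, pp.~205--218

\bibitem{AJPR} Ahmadi A.A., Jungers R.M., Parrilo P.A., Roozbehani M.: `Joint spectral radius and path-complete graph Lyapunov functions', \textit{SIAM J. Control Optim.}, 2014, \textbf{52}, pp.~687--717

\bibitem{DDJ} Debauche V., Della Rossa M., Jungers R.M.: `Comparison of path-complete Lyapunov functions via template-dependent lifts', arXiv:2110.13474, 2021

\bibitem{NJ} Ninite L., Jungers R.M.: `Iterative graph lifting for automatic design of path-complete stability certificates', arXiv:2607.00637, 2026

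\bibitem{AJ} Ahmadi A.A., Jungers R.M.: `Lower bounds on complexity of Lyapunov functions for switched linear systems', arXiv:1504.03761, 2015

\bibitem{BN} Blondel V.D., Nesterov Yu.: `Computationally efficient approximations of the joint spectral radius', \textit{SIAM J. Matrix Anal. Appl.}, 2005, \textbf{27}, pp.~256--272

\bibitem{AS} Ando T., Shih M.-H.: `Simultaneous contractibility', \textit{SIAM J. Matrix Anal. Appl.}, 1998, \textbf{19}, pp.~487--498

\bibitem{KR} Khong S.Z., Rantzer A.: `Diagonal Lyapunov functions for positive linear time-varying systems'. Proc. IEEE Conf. Decision and Control, 2016

\bibitem{Jun} Jungers R.M.: `The joint spectral radius: theory and applications' (Springer, Berlin, 2009)

\bibitem{CT} Cover T.M., Thomas J.A.: `Elements of information theory' (Wiley, Hoboken, 2nd edn., 2006)

\bibitem{CMS} Chitour Y., Mazanti G., Sigalotti M.: `Stability of non-autonomous difference equations with applications to transport and wave propagation on networks', arXiv:1504.01116, 2015

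\bibitem{GR} Guruswami V., Rudra A.: `Explicit codes achieving list decoding capacity: error-correction with optimal redundancy', \textit{IEEE Trans. Inf. Theory}, 2008, \textbf{54}, pp.~135--150

\bibitem{GUV} Guruswami V., Umans C., Vadhan S.: `Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes', \textit{J. ACM}, 2009, \textbf{56}, no.~4, article 20

\bibitem{BLM} Boucheron S., Lugosi G., Massart P.: `Concentration inequalities' (Oxford University Press, Oxford, 2013)

\bibitem{LS} Linial N., Shraibman A.: `Lower bounds in communication complexity based on factorization norms', \textit{Random Struct. Algorithms}, 2009, \textbf{34}, pp.~368--394

\end{thebibliography}
\end{document}
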